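\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amssymb,amsmath,a4wide}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\SA}{\mathrm{SA}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{Paying for one's own energy under speed scaling:\\
strategyproof schedules and their exact asymptotic price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Users share a machine with speed scaling, and each pays exactly the energy
consumed by his own job. Workloads are public, delay costs are private, and all
jobs are available at time zero and must be served. We show that the schedule
alone can make this billing strategyproof. For linear delay costs and power
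$s^\alpha$, the social cost is within a factor
$(2-1/\alpha)\alpha^{-1/\alpha}$ of the optimum, about $1.06$ for $\alpha=2$,
up to an additive term that is negligible when users are small. No strategyproof
budget-balanced mechanism with nonnegative charges has a smaller factor. For
randomized mechanisms we determine the factor for all delay costs of the form
$p_it^\gamma$.
\end{abstract}

\section{Introduction}

The simplest way to make the users of a computing system responsible for its
energy consumption is to put a meter on every job. On a machine with speed
scaling, however, the reading of the meter is decided by the regulator, who
chooses the speeds. To choose them well he must ask the users how urgent their
jobs are, and the users may lie.

V\'asquez \cite{V} studies this situation for two types of users. Type A users
have private deadlines. For them, charging each job its own energy, which is
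called \emph{proportional cost sharing}, is strategyproof under the optimal
schedule. Type B users have a private penalty per unit of waiting time. For them
the meter is abandoned, and a special charge is designed to suit the optimal
speeds. We ask the reverse question. \emph{If we keep the meter and design the
schedule, can we obtain strategyproofness, and how much efficiency must we give
up?}

The regulator now has no transfers to choose. The only price he can ask for an
early position is that the job be run faster, and this also shortens the wait of
everybody behind it. We show that this instrument suffices, and that with many
small users the unavoidable loss is exactly the factor
\[
  R=(2-1/\alpha)\,\alpha^{-1/\alpha},
\]
which is $1.0606\ldots$ for $\alpha=2$ and $1.155\ldots$ for $\alpha=3$.
Explicit deterministic mechanisms attain it (Theorems \ref{thm:Y} and
\ref{thm:Z}). No other way of dividing the energy bill into nonnegative shares
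does better, even with randomization and a known prior
(Theorem~\ref{thm:lower}).

We then connect the two types. For delay costs $p_it^\gamma$ we find the
corresponding factor $R_\gamma$, which equals $R$ at $\gamma=1$ and tends to $1$
as $\gamma\to\infty$. A single randomized mechanism, strategyproof in expectation
for arbitrary unbounded non-decreasing delay costs, comes within $\varepsilon$ of
all these factors (Theorem~\ref{thm:M}).

\section{General Model}

We use the game of \cite{V}, built on the energy model of \cite{YDS}. Fix
$\alpha>1$ and put $\theta:=1-1/\alpha$. There are $n$ users. User $i$ has a job
of public workload $w_i>0$, available at time zero. A schedule executes the jobs
without preemption on one machine, which may idle. If job $i$ runs for a time
$\ell_i$, it does so at constant speed and consumes the energy
$e_i:=w_i^\alpha\ell_i^{1-\alpha}$. We write $t_i$ for its completion time and
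$E:=\sum_ie_i$.

As in \cite{V}, the completion time $\hat t_i$ announced to the user may differ
from $t_i$. We require $\hat t_i\ge t_i$: a result can be held back, but cannot
be delivered before it exists. The welfare of user $i$ is
$U_i-D_i(\hat t_i)-C_i$, where $D_i$ is his private \emph{delay cost} and $C_i$
is his charge. We keep the assumption of \cite{V} that the values $U_i$ are so
large that everybody participates. Thus user $i$ minimizes his \emph{cost}
$D_i(\hat t_i)+C_i$, and the regulator minimizes the \emph{social cost}
\[
  \SC:=D+E,\qquad D:=\sum_iD_i(\hat t_i).
\]

Let $\OPT$ be the infimum of $\SC$ over all schedules. The \emph{stand-alone
cost} $\SA_i$ is the optimum when user $i$ is alone, and $\SA:=\sum_i\SA_i$.
Deleting jobs from a schedule shows that the optimum is superadditive over
disjoint sets of users, so $\SA\le\OPT$.

\subsection{Desirable properties of cost sharing mechanisms}

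A mechanism maps the announced delay costs to a schedule, announced times and
charges. We ask for the following properties.
\begin{enumerate}
\item It is \emph{proportional}: $C_i=e_i$ for every user, in every outcome. In
particular the budget is exactly balanced and no charge is negative.
\item It is \emph{strategyproof}: whatever the others announce, the truth
minimizes the cost of a user. For a randomized mechanism, costs are taken in
expectation.
\item It has a small \emph{asymptotic ratio}. This is the infimum of the numbers
$r$ for which there is a constant $K$ with $\SC\le r\,\OPT+K\,\SA$ on all
instances of the class considered, for all $n$.
\end{enumerate}
As in bin packing, the additive term accounts for the indivisibility of the
jobs. For $n$ type B users with comparable workloads and penalties,
$\SA/\OPT=O(n^{-\theta})$.

\subsection{Users}

A delay cost is a non-decreasing function $D_i:(0,\infty)\to[0,\infty]$ that is
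finite near zero and tends to infinity. A user \emph{of exponent} $\gamma>0$ has
$D_i(t)=p_it^\gamma$ for a private penalty $p_i>0$. Type B is exponent $1$. A
type A user who must be served has $D_i=0$ up to his deadline and $D_i=\infty$
afterwards, and we say that he has exponent $\infty$. We define
\begin{equation}\label{eq:R}
  \sigma:=\frac{\gamma}{\gamma+\alpha-1},\qquad
  R_\gamma:=\bigl(1+(\alpha-1)\sigma\bigr)\alpha^{-\sigma},
\end{equation}
with $\sigma=1$ for $\gamma=\infty$. Then $R_1=R$ and $R_\infty=1$. The maximum
of $R_\gamma$ over $\gamma$ is $(\alpha-1)\alpha^{1/(\alpha-1)}/(e\ln\alpha)$,
which is below $1.062$ for $\alpha=2$ and below $1.161$ for $\alpha=3$.

\section{Type B users}

In this section the regulator requests the penalties $p$. We put
\[
 a:=\alpha^{-1/\alpha},\qquad g(x):=(x/\theta)^\theta,\qquad
 f(x):=\min_{z>0}\,(xz+z^{1-\alpha})=g(x)/a,
\]
where the minimum is attained when $x=(\alpha-1)z^{-\alpha}$. Note that
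$R=(1+\theta)a$. We will use the identities
\[
 g'(x)^{1-\alpha}=g(x),\qquad xg'(x)=\theta g(x),\qquad
 xg''(x)=-\frac{g'(x)}\alpha,\qquad G(x):=\int_0^xg=\frac{xg(x)}{1+\theta}.
\]

\subsection{Optimization problem}

Given a job order, let $B_j$ be the total penalty of the jobs behind job $j$. It
is shown in \cite{V}, and independently by Megow and Verschae \cite{MV}, that
\begin{equation}\label{eq:opt}
  \OPT=\min_{\text{orders}}\ \sum_jw_jf(B_j+p_j).
\end{equation}
Indeed, without idle time job $j$ contributes
$(B_j+p_j)\ell_j+w_j^\alpha\ell_j^{1-\alpha}$. In particular $\SA_j=w_jf(p_j)$.

We will not need to solve (\ref{eq:opt}). We use instead its fractional
relaxation, a standard tool in speed scaling \cite{BPS}. For an order $\pi$ let
\[
  \Phi_\pi(p):=\sum_jw_j\int_0^1g(B_j+vp_j)\,dv,\qquad \Phi:=\min_\pi\Phi_\pi .
\]
Put $\rho_j:=w_j/p_j$ and $P(\rho):=\sum_{j:\rho_j>\rho}p_j$. \emph{Smith's
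order} \cite{Smith} sorts the jobs by non-decreasing $\rho_j$, with ties broken
in a fixed way. We write $p_{-j}$ for the instance without user $j$.

\begin{theorem}\label{thm:frac}
Smith's order minimizes $\Phi_\pi$, and
\[
 \sum_j\bigl(\Phi(p)-\Phi(p_{-j})\bigr)\le(1+\theta)\Phi(p)\le R\cdot\OPT .
\]
\end{theorem}

\begin{proof}
We have
\[
 \Phi_\pi=\sum_j\rho_j\int_{B_j}^{B_j+p_j}g
 =\int_0^\infty\Bigl(\sum_{j:\rho_j>\rho}\int_{B_j}^{B_j+p_j}g\Bigr)d\rho .
\]
The intervals in the inner sum do not overlap and have total length $P(\rho)$.
Since $g$ is increasing, this sum is at least $G(P(\rho))$, with equality for all
$\rho$ in Smith's order. Hence $\Phi=\int_0^\infty G(P(\rho))\,d\rho$ and
\begin{equation}\label{eq:marg}
 \Phi(p)-\Phi(p_{-j})=\int_0^{\rho_j}\bigl(G(P(\rho))-G(P(\rho)-p_j)\bigr)d\rho
 \le\int_0^{\rho_j}p_j\,g(P(\rho))\,d\rho .
\end{equation}
The right sides add up to $\int P g(P)\,d\rho=(1+\theta)\Phi$. Finally
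$\Phi_\pi\le\sum_jw_jg(B_j+p_j)$, so $\Phi\le a\,\OPT$ by (\ref{eq:opt}).
\end{proof}

\subsection{Mechanism design problem}

The closest earlier work is by D\"urr, Je\.z and V\'asquez. In \cite{DJV15} they
develop the type B mechanism of \cite{V} and show that it charges between $1$ and
$\alpha+1$ times the energy. It requires a job order that is independent of the
announcements, and they point out that its guarantee does not hold against the
best order. In \cite{DJV17} they keep proportional shares, let type B users
announce deadlines, and use the minimum energy schedule. That game need not have
a pure Nash equilibrium.

The idea of our mechanisms is the following. A small user pays $s^{\alpha-1}$ per
unit of work at speed $s$, whereas this unit raises the energy by
$\alpha s^{\alpha-1}$. As in traffic equilibria \cite{BMW}, such users are
content with the schedule that minimizes $D+E/\alpha$. This is the optimal
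schedule run $1/a$ times faster, and $\Phi$ is its fractional value. We compute
Clarke payments \cite{Clarke} for $\Phi$, correct them for the size of the jobs,
and run each job at the speed that consumes its payment. Paying for a queue
position goes back to Kleinrock \cite{Kl}, and Dobzinski and Ovadia \cite{DO}
use Clarke payments for a potential function in order to cover a cost. What has
to be shown here is that every job can meet its announced time with the energy
bought by its own payment.

We now define mechanism Y. Let
\[
  c:=\max\Bigl\{1,\frac{a\alpha}{1+\theta}\Bigr\}-\frac a{1+\theta},
\]
so that $c<0.53$ for $\alpha=2$ and $c<0.84$ for $\alpha=3$. Number the jobs in
Smith's order $\pi$ for the announced penalties $p$, and compute
\begin{align*}
 L_j&:=w_j\int_0^1g'(B_j+vp_j)\,dv, &
 \bar t_j&:=\frac{\partial\Phi_\pi}{\partial p_j}
   =\sum_{k<j}L_k+w_j\int_0^1v\,g'(B_j+vp_j)\,dv,\\
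 \hat t_j&:=\bar t_j+c\,w_jf'(p_j), &
 C_j&:=\Phi(p)-\Phi(p_{-j})+c\,w_jf(p_j)-p_j\hat t_j .
\end{align*}
The jobs are executed consecutively in this order, and $\ell_j$ is defined by
$w_j^\alpha\ell_j^{1-\alpha}=C_j$. All integrals are elementary, so this takes
$O(n^2)$ arithmetic operations and evaluations of powers.

\begin{theorem}\label{thm:Y}
For type B users, mechanism Y is well defined, proportional and strategyproof,
and
\[
  \SC\le R\cdot\OPT+c\cdot\SA .
\]
Moreover, on every instance $\SC\le1.28\,\OPT$ if $\alpha=2$, and
$\SC\le1.44\,\OPT$ if $\alpha=3$.
\end{theorem}

\begin{proof}
\emph{Feasibility.} We must show that $C_j>0$ and $t_j\le\hat t_j$. Put
$V(u):=\int_0^1g(B_j+vu)\,dv+cf(u)$, so that
$\hat t_j=\sum_{k<j}L_k+w_jV'(p_j)$. The terms of $\Phi_\pi$ other than the
$j$-th form a concave function $\phi$ of $p_j$ with $\phi(0)=\Phi(p_{-j})$. They
contribute $\phi(p_j)-\phi(0)-p_j\phi'(p_j)\ge0$ to $C_j$. Therefore
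\begin{equation}\label{eq:tangent}
  C_j/w_j\ge V(p_j)-p_jV'(p_j).
\end{equation}
Since $g'$ is decreasing, and by the choice of $c$,
\[
 \int_0^1vp_j\,g'(B_j+vp_j)\,dv\le\frac{\theta g(p_j)}{1+\theta}
 \le\frac{cf(p_j)}\alpha=c\bigl(f(p_j)-p_jf'(p_j)\bigr).
\]
With (\ref{eq:tangent}) and Jensen's inequality this gives
\[
 C_j/w_j\ge\int_0^1g(B_j+vp_j)\,dv=\int_0^1g'(B_j+vp_j)^{1-\alpha}dv
 \ge(L_j/w_j)^{1-\alpha}.
\]
Hence $C_j>0$ and $\ell_j\le L_j$.

Next, $V$ is concave and $V(u)\ge(\frac a{1+\theta}+c)f(u)\ge f(u)$. With
$z:=V'(p_j)$, inequality (\ref{eq:tangent}) yields $C_j/w_j+uz\ge f(u)$ for all
$u>0$. At $u=(\alpha-1)z^{-\alpha}$ this reads $C_j/w_j\ge z^{1-\alpha}$, that
is, $\ell_j\le w_jz$. Together,
$t_j=\sum_{k\le j}\ell_k\le\sum_{k<j}L_k+w_jz=\hat t_j$.

\emph{Strategyproofness.} Suppose that user $j$ has penalty $p_j$ and announces
$\hat p_j$, which produces the order $\hat\pi$. His cost is the value at $p_j$ of
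the tangent at $\hat p_j$ to the concave function
$u\mapsto\Phi_{\hat\pi}(u,p_{-j})-\Phi(p_{-j})+cw_jf(u)$. As
$\Phi_{\hat\pi}\ge\Phi$, this is at least $\Phi(p)-\Phi(p_{-j})+c\,\SA_j$, which
is his cost when he tells the truth.

\emph{Social cost.} The budget is balanced, so $\SC$ is the sum of the users'
costs. Theorem~\ref{thm:frac} gives the first bound.

For the other bounds fix $\rho$, and write $J:=\{j:\rho_j>\rho\}$, $P:=P(\rho)$
and $x_j:=p_j/P$. For $p_j\le y\le P$, concavity of $g$ gives
\begin{equation}\label{eq:second}
 p_jg(y)-\bigl(G(y)-G(y-p_j)\bigr)\ge\tfrac12g'(P)p_j^2=\tfrac\theta2x_j^2\,Pg(P).
\end{equation}
Using this with $y=P$ in (\ref{eq:marg}), and
$\SA_j=\int_0^{\rho_j}p_jf(p_j)\,d\rho$, we get
\[
 \SC\le\int_0^\infty Pf(P)\sum_{j\in J}x_j
   \Bigl(a-\frac{a\theta}2x_j+cx_j^\theta\Bigr)d\rho .
\]
In an optimal order, let $y_j$ be the total penalty of $j$ and of the jobs of $J$
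behind it. By (\ref{eq:opt}), and by (\ref{eq:second}) with $y=y_j$,
\[
 \OPT\ge\int_0^\infty\sum_{j\in J}p_jf(y_j)\,d\rho
 \ge\int_0^\infty Pf(P)\sum_{j\in J}x_j\Bigl(\frac1{1+\theta}+\frac\theta2x_j\Bigr)d\rho .
\]
So $\SC\le r\,\OPT$ whenever
$cx^\theta\le\frac r{1+\theta}-a+\theta\frac{r+a}2x$ for all $x\ge0$. By the
weighted inequality of arithmetic and geometric means it suffices that
\[
 \alpha\Bigl(\frac r{1+\theta}-a\Bigr)\Bigl(\frac{r+a}2\Bigr)^{\alpha-1}\ge c^\alpha .
\]
For $\alpha=2$ and $r=1.28$ the left side exceeds $0.29$, while $c^2<0.28$. For
$\alpha=3$ and $r=1.44$ it exceeds $0.58$, while $c^3=0.576$.
\end{proof}

Mechanism Y holds results back, whereas the proportional mechanism of \cite{V}
announces the true completion times. We can do the same, at the expense of some
idle time and a larger additive term. Let
\[
  m:=\max\{\alpha,\theta^{-\alpha}\},\qquad z(u,B):=g'(\max\{B,u/m\}).
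\]
Mechanism Z gives the jobs consecutive windows of lengths $w_jz(p_j,B_j)$ in
Smith's order. Let $t_j(u)$ be the end of the window of job $j$ when its owner
announces $u$. The mechanism computes Myerson's payment \cite{My}
\[
  C_j:=\int_0^{p_j}t_j(u)\,du-p_jt_j(p_j),
\]
defines $\ell_j$ by $w_j^\alpha\ell_j^{1-\alpha}=C_j$, and executes job $j$
during the last $\ell_j$ time units of its window.

\begin{theorem}\label{thm:Z}
For type B users, mechanism Z is well defined, proportional and strategyproof,
with $\hat t_j=t_j$. For every $\varepsilon>0$ there is a constant
$K=K(\alpha,\varepsilon)$ such that $\SC\le(R+\varepsilon)\OPT+K\,\SA$ on every
instance.
\end{theorem}

\begin{proof}
\emph{Strategyproofness.} Let the announcement $u$ of user $j$ increase from
zero. Write $t_j(u)=T(u)+w_jz(u,B(u))$, where $T$ is the start of his window and
$B$ is the penalty behind him. He overtakes job $k$ when $uw_k=w_jp_k$; tied jobs
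are overtaken one at a time. At that moment $T$ drops by $w_kz(p_k,B+u)$ and $B$
grows by $p_k$. As $z$ is non-increasing in both arguments, $T$ and $t_j$ are
non-increasing. Hence the cost $\int_0^ut_j+(p_j-u)t_j(u)$ of announcing $u$ is
smallest at $u=p_j$.

\emph{Feasibility.} First, $p\,z(p,B)\ge g(B+p)-g(B)$. For $B\ge p/m$ this is
concavity. Otherwise the left side is $m^{1/\alpha}\theta g(p)\ge g(p)$, and $g$
is subadditive.

Put $W(u,B):=g(B)+\int_0^uz(v,B)\,dv$. For $B>0$,
\[
  \partial_BW=g'(B)+\min\{u,mB\}\,g''(B)\le g'(B+u).
\]
For $u\le mB$ this is the convexity of $g'$, and otherwise the middle expression
is $(1-m/\alpha)g'(B)\le0$. Integrating, we obtain for all $B\ge0$
\begin{equation}\label{eq:overtake}
 W(u,B+p)-W(u,B)\le g(B+u+p)-g(B+u)\le p\,z(p,B+u).
\end{equation}
Now consider $\Delta(u):=\int_0^ut_j-uT(u)-w_jW(u,B(u))$, which tends to $0$ as
$u\to0$. Between overtakings $d\Delta=-u\,dT\ge0$. At an overtaking its jump is
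nonnegative, by (\ref{eq:overtake}) and $uw_k=w_jp_k$. So $\Delta(p_j)\ge0$. With
$y:=\max\{B_j,p_j/m\}$ this gives
\[
 \frac{C_j}{w_j}\ge W(p_j,B_j)-p_jz(p_j,B_j)
 =g(B_j)+\frac m\alpha\bigl(g(y)-g(B_j)\bigr)\ge g(y)=z(p_j,B_j)^{1-\alpha}.
\]
Thus job $j$ fits in its window.

\emph{Social cost.} We have $\SC=\sum_j\int_0^{p_j}t_j(u)\,du$, and we split
$t_j(u)$ into the windows that compose it. Fix $0<\eta<1$ and $H>1$, and put
$b:=m^{1/\alpha}$. The window of job $j$ itself contributes at most
$bw_jg(p_j)\le b\,\SA_j$.

Call job $k$ \emph{heavy} in a profile if $p_k>\eta B_k$. The window of a job
that is not heavy has length at most $w_kg'(B_k)\le(1+\eta)L_k$. The $L_k$ of the
jobs in front of $j$ add up to at most $\bar t_j$, and
$\int_0^{p_j}\bar t_j(u)\,du=\Phi(p)-\Phi(p_{-j})$. By Theorem~\ref{thm:frac},
these windows contribute at most $(1+\eta)R\cdot\OPT$ in total.

The window of a heavy job $k$ has length at most $bw_kg(p_k)/p_k$. Let $\mu_{jk}$
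be the measure of the announcements $u\le p_j$ for which $k$ is heavy and in
front of $j$. From now on the numbering and the $B_k$ refer to the true profile.

For $j>k$ we need $B_k-p_j+u<p_k/\eta$. If $B_k\le2p_k/\eta$, then
$\sum_{j>k}\mu_{jk}\le B_k\le2p_k/\eta$. Otherwise we need $p_j>B_k/2$, which
holds for at most one $j>k$, and then $\mu_{jk}\le p_k/\eta$. These pairs
contribute at most $(2b/\eta)\SA$.

For $j<k$ we have $\mu_{jk}\le w_jp_k/w_k$, and $\mu_{jk}=0$ unless $k$ is heavy
in the true profile. Such a pair contributes at most $bw_jg(p_k)$. For fixed $k$,
the jobs $j<k$ with $B_j+p_j\le Hp_k$ have total penalty at most $Hp_k$, hence
total workload at most $Hw_k$. These pairs contribute at most $bH\,\SA$.

For the remaining pairs fix $j$. Each of its partners $k$ satisfies
\[
 B_k+p_k\le\frac{2p_k}\eta\le\frac{2(B_j+p_j)}{\eta H},\qquad
 g(B_k+p_k)-g(B_k)\ge p_k\,g'(2p_k/\eta)=\theta(\eta/2)^{1/\alpha}g(p_k).
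\]
The intervals $[B_k,B_k+p_k]$ do not overlap, so
$\sum_kg(p_k)\le\frac2{\theta\eta H^\theta}g(B_j+p_j)$. Moreover
$\sum_jw_jg(B_j+p_j)\le(1+\theta)\Phi\le R\cdot\OPT$, because
$g(B+vp)\ge v^\theta g(B+p)$ for $0\le v\le1$. Altogether
\[
 \SC\le\Bigl(1+\eta+\frac{2b}{\theta\eta H^\theta}\Bigr)R\cdot\OPT
   +b\Bigl(1+\frac2\eta+H\Bigr)\SA .
\]
We choose $\eta$ small and then $H$ large.
\end{proof}

Theorem~\ref{thm:lower} below shows that the asymptotic ratio of Y and Z is the
best possible. We do not know the best ratio without an additive term; for
$\alpha=2$ it lies between $1.06$ and $1.28$. For mechanisms that, like Y, are
deterministic and treat equal users equally, the additive term cannot simply be
dropped.

\begin{theorem}
Consider $n$ type B users with $w_j=p_j=1$. If $n$ is large enough, every
deterministic outcome with proportional shares in which all users have the same
cost satisfies $\SC>R\cdot\OPT$.
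\end{theorem}

\begin{proof}
Let $y$ be the common cost. Number the jobs in execution order, and put $t_0:=0$,
$y_k:=y-t_{n-k}$ and $x_k:=y_k^{1/\theta}$. For $0\le k<n$ we have
$\ell_{n-k}^{1-\alpha}\le y_k$, so $y_{k+1}\ge y_k+y_k^{-1/(\alpha-1)}$. That is,
$x_{k+1}\ge x_k(1+1/x_k)^{1/\theta}$. Hence $x_{k+1}\ge x_k+1/\theta$. For
$k\ge1$ we have $x_k\ge1$, and Taylor's formula improves this to
$x_{k+1}\ge x_k+1/\theta+\Omega(1/x_k)$.

Suppose that $ny\le R\cdot\OPT=(1+\theta)\sum_{k\le n}g(k)\le(n+1)g(n+1)$. Then
$x_n\le n/\theta+O(1)$, and so $x_k\le k/\theta+O(1)$ for all $k$. The improved
inequality now gives $x_n\ge n/\theta+\Omega(\log n)$, a contradiction.
\end{proof}

\section{From type B to type A users}

In this section the users have arbitrary delay costs, and the regulator requests
the functions $D_i$.

\subsection{Optimization problem}

Suppose first that all users have exponent $\gamma$. Running a schedule $v$ times
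faster multiplies $D$ by $v^{-\gamma}$ and $E$ by $v^{\alpha-1}$. Taking
$v^{\gamma+\alpha-1}=r$ shows that
\begin{equation}\label{eq:scale}
  \inf\,(D+E/r)=r^{-\sigma}\,\OPT\qquad\text{for all }r>0 .
\end{equation}
For type A users this identity is immediate.

For arbitrary delay costs we again need a convex relaxation. Fix $0<\eta<1/2$.
Slot $k\in\mathbb Z$ is the interval $(\tau_{k-1},\tau_k]$ with
$\tau_k:=(1+\eta)^k$. Its length is $\lambda_k\ge\eta\tau_k/2$. An
\emph{assignment} $x$ gives each job $i$ a probability distribution $(x_{ik})_k$
on the slots. With the loads $Y_k:=\sum_iw_ix_{ik}$ we define
\[
 \cD(x):=\sum_{i,k}x_{ik}D_i(\tau_k),\qquad
 \cE(x):=\sum_k\lambda_k^{1-\alpha}Y_k^\alpha,\qquad
 \cS(x):=\sum_{i,k}x_{ik}\lambda_k^{1-\alpha}w_i^\alpha .
\]
Below, $o(1)$ denotes a quantity that depends only on $\alpha$ and $\eta$ and
vanishes with $\eta$. The constants in $O_\eta(\cdot)$ depend only on $\alpha$
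and $\eta$.

\begin{theorem}\label{thm:slots}
For every schedule with delay cost $D$ and energy $E$ there is an assignment
$x^*$ with $\cD(x^*)\le D+2\,\SA$, $\cE(x^*)\le(1+o(1))E$ and
$\cS(x^*)=O_\eta(\SA)$.
\end{theorem}

\begin{proof}
Run the schedule $1+\eta$ times faster, with energy $E'=(1+\eta)^{\alpha-1}E$.
Let $x'_{ik}$ be the fraction of job $i$ now executed in slot $k$. Then
$\cE(x')\le E'$ by Jensen's inequality, and job $i$ only uses slots that end by
its original completion time $t_i$.

Choose $b_i$ with $D_i(b_i)+w_i^\alpha b_i^{1-\alpha}\le2\,\SA_i$, and let $k(i)$
be the last slot that ends by $\max\{t_i,b_i\}$. We obtain $x^*$ by moving to
slot $k(i)$ all fractions of job $i$ in slots that end by time
$\eta\lambda_{k(i)}$. The bound on $\cD$ is clear. Every slot now used by job $i$
has length at least $\eta^3b_i/8$, which gives the bound on $\cS$.

Let $Z_k$ be the work moved to slot $k$, and let $E'_k$ be the energy it consumed
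in the faster schedule. This work was done by time $\eta\lambda_k$, so
$Z_k^\alpha\le(\eta\lambda_k)^{\alpha-1}E'_k$. Therefore
$\sum_k\lambda_k^{1-\alpha}Z_k^\alpha\le\eta^{\alpha-1}E'$, and Minkowski's
inequality gives $\cE(x^*)\le(1+\eta^\theta)^\alpha E'$.
\end{proof}

\subsection{Mechanism design problem}

We combine Clarke payments for a relaxation with a lottery that reproduces the
fractional solution, as Lavi and Swamy do \cite{LS}. The lottery comes from the
rounding of Shmoys and Tardos \cite{ST}. The mechanism holds results back, and we
make no claim on its running time.

\begin{theorem}\label{thm:M}
For every $\varepsilon>0$ there are a constant $K=K(\alpha,\varepsilon)$ and a
randomized proportional mechanism that is strategyproof in expectation for
arbitrary delay costs and has the following guarantees. If all users have the
same exponent $\gamma\in(0,\infty]$, then
\[
  \Ex[\SC]\le(R_\gamma+\varepsilon)\OPT+K\,\SA .
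\]
On every instance the same bound holds with $R_\gamma$ replaced by
$1/(1-\kappa)$, where $\kappa:=(\alpha-1)\alpha^{-1/\theta}$.
\end{theorem}

The last constant, $4/3$ for $\alpha=2$, is Roughgarden's price of anarchy for
selfish routing with latencies of degree $\alpha-1$ \cite{Ro}. We obtain it by
the argument of \cite{CSS}, and we do not claim that it is optimal here.

\begin{proof}
\emph{The relaxation.} Put $\mu:=\bigl((1+\eta)/(1-\eta)^2\bigr)^{\alpha-1}$,
$\Lambda:=(2/\eta^2)^{\alpha-1}$ and
\[
  \Psi:=\frac\mu\alpha\,\cE+\Lambda\,\cS,\qquad h:=\cD+\Psi .
\]
The mechanism selects an assignment $x$ that minimizes $h$ for the announced
delay costs. A minimizer exists by Fatou's lemma: the coefficient of $x_{ik}$ in
$\cD+\Lambda\cS$ tends to infinity as $k\to\pm\infty$, so no mass escapes along a
minimizing sequence. Let
\[
 h_{ik}:=D_i(\tau_k)+\lambda_k^{1-\alpha}\bigl(\mu w_iY_k^{\alpha-1}+\Lambda w_i^\alpha\bigr)
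\]
be the partial derivatives at $x$. By optimality, $x_{ik}>0$ only if $h_{ik}$
equals $\nu_i:=\min_lh_{il}$. In particular $x$ has finite support.

Let $V:=h(x)$, and let $V_{-i}$ be the minimum of $h$ without user $i$. The
Clarke payment of user $i$ is
\begin{equation}\label{eq:clarke}
  c_i:=V-\sum_kx_{ik}D_i(\tau_k)-V_{-i}\ \ge\ \Psi(x)-\Psi(x_{-i}),
\end{equation}
where $x_{-i}$ is $x$ without job $i$, and we used $V_{-i}\le h(x_{-i})$.

\emph{The lottery.} A job with $x_{ik}>0$ is \emph{small} in slot $k$ if
$w_i\le\eta Y_k$, and \emph{large} otherwise. For each slot, and separately for
its small and its large jobs, pour the fractions $x_{ik}$ into consecutive bins
of capacity one, by non-increasing workload. This is a fractional matching
between jobs and bins that saturates the jobs. Hence it is a convex combination
of matchings that saturate the jobs, and we draw one of them. Job $i$ lands in
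slot $k$ with probability $x_{ik}$, and we then announce $\hat t_i=\tau_k$.

The workload matched to a bin other than the first is at most the fractional load
of the previous bin. So the small jobs in slot $k$ have total workload at most
$(1+\eta)Y_k$. The fractions of the large jobs add up to at most $1/\eta$, so at
most $2/\eta$ large jobs land there. We plan the speed
$(1+\eta)Y_k/((1-\eta)\lambda_k)$ for the small jobs and the duration
$\eta^2\lambda_k/2$ for each large job. Everything then fits in the slot.

The planned energy of a large job is $\Lambda\lambda_k^{1-\alpha}w_i^\alpha$.
That of a small job is $\mu\lambda_k^{1-\alpha}w_i((1-\eta)Y_k)^{\alpha-1}$, and
for such a job
\[
 \tfrac1\alpha\bigl(Y_k^\alpha-(Y_k-w_ix_{ik})^\alpha\bigr)
 \ge x_{ik}w_i\bigl((1-\eta)Y_k\bigr)^{\alpha-1}.
\]
By (\ref{eq:clarke}), the expected planned energy $\bar e_i$ of job $i$ is at most
$c_i$. In every outcome we multiply the planned speed of job $i$ by
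$(c_i/\bar e_i)^{1/(\alpha-1)}\ge1$ and charge the energy consumed. The expected
charge is then $c_i$.

The expected cost of user $i$ is now $h(x)-V_{-i}$, with $h$ evaluated at his
true delay cost. So the truth is his best announcement.

\emph{Social cost.} Let $x'$ be an optimal assignment without user $i$. By
convexity, $V_{-i}\ge V+\sum_{j,k}h_{jk}(x'_{jk}-x_{jk})\ge V-\nu_i$. Therefore
\begin{equation}\label{eq:N}
 \Ex[\SC]=\sum_i(V-V_{-i})\le N:=\sum_i\nu_i
 =\cD(x)+\mu\cE(x)+\Lambda\cS(x)\le V+(\alpha-1)\Psi(x).
\end{equation}

Suppose that all users have exponent $\gamma<\infty$. Shifting $x$ one slot later
multiplies $\cD$ by $(1+\eta)^\gamma$ and $\Psi$ by $(1+\eta)^{1-\alpha}$, and
does not decrease $h$. With $\delta:=\ln(1+\eta)$ this gives
\[
 \frac{\cD(x)}V\ge\frac{e^{(\alpha-1)\delta}-1}{e^{(\gamma+\alpha-1)\delta}-1}
 \ge1-\sigma-\frac{(\alpha-1)\delta}2,
\]
where we used $e^s-1\ge s$ and $1/(e^s-1)\ge1/s-1/2$. So
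$\Psi(x)\le(\sigma+o(1))V$, which is trivially true for $\gamma=\infty$ as well.
By Theorem~\ref{thm:slots} and (\ref{eq:scale}) with $r=\alpha$,
\[
  V\le(1+o(1))\,\alpha^{-\sigma}\OPT+O_\eta(\SA).
\]
Inserting both estimates in (\ref{eq:N}) proves the first bound for small $\eta$.

On an arbitrary instance take any schedule, and let $Y^*_k$ be the loads of the
assignment $x^*$ of Theorem~\ref{thm:slots}. Since
$\kappa=\max_{y\ge0}(y-y^\alpha)$, we have
$Y_k^*Y_k^{\alpha-1}\le(Y_k^*)^\alpha+\kappa Y_k^\alpha$. Hence
\[
 N\le\sum_{i,k}h_{ik}x^*_{ik}\le\cD(x^*)+\mu\cE(x^*)+\Lambda\cS(x^*)+\kappa\mu\cE(x)
 \le(1+o(1))(D+E)+O_\eta(\SA)+\kappa N,
\]
which proves the second bound.
\end{proof}

Finally we show that the factors $R_\gamma$ cannot be improved, even if the
regulator gives up the meter and divides the bill as he likes, provided that he
pays nobody. The method is that of Hartline and Roughgarden for money burning
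\cite{HR}: Myerson's identity \cite{My} expresses the costs of the users through
the hazard rate of a prior. We choose the prior under which every scale of
penalties contributes equally to the optimum.

We include the mechanisms that overcharge by a factor $\beta$, as considered in
\cite{V}. For $1\le\beta\le\alpha$ put $r:=\alpha/\beta$ and
$R_{\gamma,\beta}:=(1+(r-1)\sigma)r^{-\sigma}$, so that $R_{\gamma,1}=R_\gamma$.

\begin{theorem}\label{thm:lower}
Let $0<\gamma<\infty$ and $1\le\beta\le\alpha$. For users of exponent $\gamma$,
every strategyproof mechanism, deterministic or randomized, with $C_i\ge0$ and
$\sum_iC_i\le\beta E$ has asymptotic ratio at least $R_{\gamma,\beta}$.

More precisely, for every $\varepsilon>0$ there is a distribution on an interval
$[1,T]$ with the following property, for all large $n$. If $n$ users with unit
workloads draw their penalties independently from it, then always
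$\SA\le\varepsilon\,\OPT$, and
$\Ex[\SC]\ge(R_{\gamma,\beta}-\varepsilon)\Ex[\OPT]$. This remains true if
truth-telling is only a Bayes--Nash equilibrium and the budget constraint only
holds in expectation.
\end{theorem}

\begin{proof}
Put $q:=\alpha\sigma/(1-\sigma)$ and $T:=2^M$ for a large integer $M$. Let
$\Pr[p_i\ge u]=u^{-1/(1+q)}$ for $1\le u\le T$, so that there is an atom at $T$.
Let $\OPT_0$ and $\OPT_1$ be the optima for the users with $p_i<T$ and with
$p_i=T$. Let $\bar D_0$ and $\bar D_1$ be the expected delay costs of these two
groups under the mechanism, and let $\bar E$ be the expected energy. We may
assume that all three are finite.

\emph{The charges.} Conditionally on $p_i=u$, let $y_i(u)$ be the expectation of
$\hat t_i^{\,\gamma}$, and let $c_i(u)\ge0$ be the expected charge. In equilibrium
the expected cost of user $i$ is $\Gamma_i(u)=\min_v\,(uy_i(v)+c_i(v))$, attained
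at $v=u$. Hence $\Gamma_i(u)=\Gamma_i(1)+\int_1^uy_i$ with $\Gamma_i(1)\ge0$, and
\[
 \Ex[\Gamma_i(p_i)]\ge\int_1^Tu^{-1/(1+q)}y_i(u)\,du
 =(1+q)\,\Ex\bigl[p_iy_i(p_i)\mathbf 1_{p_i<T}\bigr].
\]
Summing over the users and using the budget constraint, we get
$\bar D_0+\bar D_1+\beta\bar E\ge(1+q)\bar D_0$. That is,
$\beta\bar E+\bar D_1-q\bar D_0\ge0$.

We multiply this last quantity by $\zeta:=(1-\sigma)(1/\beta-1/\alpha)\in[0,1)$
and subtract it from $\Ex[\SC]=\bar D_0+\bar D_1+\bar E$. Since
$1+\zeta q=r(1-\zeta\beta)=1+(r-1)\sigma$, we obtain
\begin{equation}\label{eq:low}
 \Ex[\SC]\ge\bigl(1+(r-1)\sigma\bigr)\bigl(\bar D_0+\bar E/r\bigr)
 \ge R_{\gamma,\beta}\,\Ex[\OPT_0].
\end{equation}
The second step applies (\ref{eq:scale}) to the users with $p_i<T$, in every
outcome.

\emph{The atom is negligible.} In what follows, constants depend only on $\alpha$
and $\gamma$. Put $\omega:=(1+q)(1-\sigma)=1+(\alpha-1)\sigma>1$. The optimum for
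$k$ unit jobs with penalties in $[u,2u]$ is
\begin{equation}\label{eq:class}
 \Theta\Bigl(\min_{t>0}\,(ukt^\gamma+k^\alpha t^{1-\alpha})\Bigr)
 =\Theta(u^{1-\sigma}k^\omega).
\end{equation}
For the upper bound, run all jobs at constant speed until time $t$. For the lower
bound, take for $t$ a median completion time.

Each of the $M$ classes $[u,2u)$, for $u=1,2,4,\dots,T/2$, contains
$\Theta(nu^{-1/(1+q)})$ users in expectation. By (\ref{eq:class}), Jensen's
inequality and superadditivity, $\Ex[\OPT_0]=\Omega(Mn^\omega)$. By
(\ref{eq:class}) and the law of large numbers, $\Ex[\OPT_1]=O(n^\omega)$ once $n$
is large in terms of $M$.

Two schedules with speed functions $s_0$ and $s_1$ can be merged without delaying
any job. Use the speed $s_0+s_1$, execute the jobs in the order of their former
completion times, and then average the speed within each job. For $0<\xi<1$,
convexity gives
$(s_0+s_1)^\alpha\le(1-\xi)^{1-\alpha}s_0^\alpha+\xi^{1-\alpha}s_1^\alpha$.
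Therefore
\[
 \Ex[\OPT]\le(1-\xi)^{1-\alpha}\Ex[\OPT_0]+\xi^{1-\alpha}\Ex[\OPT_1]
 \le\bigl((1-\xi)^{1-\alpha}+O(\xi^{1-\alpha}/M)\bigr)\Ex[\OPT_0].
\]
Choosing $\xi$ small and then $M$ large, (\ref{eq:low}) gives
$\Ex[\SC]\ge(R_{\gamma,\beta}-\varepsilon)\Ex[\OPT]$.

On every profile $\SA=O(Tn)$ and $\OPT=\Omega(n^\omega)$, so
$\SA\le\varepsilon\,\OPT$ for large $n$. A guarantee $\SC\le r'\,\OPT+K\,\SA$ thus
forces $r'+K\varepsilon\ge R_{\gamma,\beta}-\varepsilon$ for every
$\varepsilon>0$, and hence $r'\ge R_{\gamma,\beta}$.
\end{proof}

The bound is tight for every $\beta\in[1,\alpha]$. Run the mechanism of
Theorem~\ref{thm:M} on the delay costs $D_i/\beta$, and charge each user $\beta$
times his own energy. This preserves strategyproofness. By (\ref{eq:N}), the
expected social cost is at most
\[
  N+(\beta-1)\cD(x)\le\beta V+(\alpha-\beta)\Psi(x).
\]
As before, $\Psi(x)\le(\sigma+o(1))V$, and now
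$\beta V\le(1+o(1))r^{-\sigma}\OPT+O_\eta(\SA)$. So the asymptotic ratio is at
most $R_{\gamma,\beta}+o(1)$.

\end{document}
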